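# Among Symmetric Trust Regions Karmarkar's Ball Is the Largest Safe One, up to a Constant Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Morshedi and Tapia (1987) obtained the Karmarkar algorithm by applying successive linear programming (SLP), with a weighted 2-norm trust region, to the squared-slack form of a linear program. We ask how much can be gained by changing the norm. We consider programs in Karmarkar's form with $n$ variables and optimal value zero, and norms that are invariant under permutations and sign changes. If a fixed trust region keeps the iterates positive and contains a scaled step of Euclidean length 17, then the method can cycle on a program whose feasible set is a polygon. For strictly convex norms this involves no choice among tied steps. Hence every such fixed trust region that guarantees convergence needs $\Omega(\sqrt n\,\ln(1/\varepsilon))$ iterations in the worst case to reach relative accuracy $\varepsilon$.

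For the $\infty$-norm, which gives the move limits of classical SLP, we find the exact threshold. For even $n\ge4$, a fixed move limit $\delta$ guarantees convergence if and only if $\delta<4n/(n^2+4)$. Reducing the objective by the factor $n$ can take $\Omega(n)$ iterations for every sequence of move limits. For even $n$, the best fixed move limit that guarantees convergence needs $\Omega(n^2)$ iterations for this reduction in the worst case, which is sharp up to a logarithmic factor. The Karmarkar algorithm needs $O(n\ln n)$.

## 1. Preliminaries.

Let $e=(1,\dots,1)^T\in\mathbb R^n$, and let $e_1,\dots,e_n$ be the unit vectors. We study the problem

$$
\text{minimize } c^Tx\quad\text{subject to}\quad Ax=0,\quad e^Tx=1,\quad x\ge0. \tag{1.1}
$$

Write $L$ for the null space of $A$. We call (1.1) a *Karmarkar program* if $e\in L$, $c^Te>0$, and the optimal value is zero. Then $c^Tx>0$ at every positive feasible point. The program is *planar* if $\dim L=3$, so that its feasible set is a polygon. Throughout, $x^*$ denotes a fixed solution.

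A norm on $\mathbb R^n$ is *symmetric* if it is unchanged when components are permuted or their signs are changed. Every $p$-norm is symmetric. Symmetric norms are monotone: if $|a_i|\le|b_i|$ for all $i$, then $\|a\|\le\|b\|$.

By a *symmetric trust region* we mean a set

$$
T=\{d:\ e^Td=0,\ \|d\|\le\delta\}, \tag{1.2}
$$

where the norm is symmetric and $\delta>0$ is such that

$$
|d_i|<1\quad\text{for all } d\in T \text{ and all } i. \tag{1.3}
$$

Condition (1.3) will keep the iterates positive. We put $R(T)=\max\{\|d\|_2: d\in T\}$.

## 2. The Squared-Slack Variable SLP Method in an Arbitrary Norm.

Let $x>0$ be feasible, and put $y=\sqrt x$ and $E=\operatorname{diag}(y)$. Morshedi and Tapia (1987, Section 4) minimize $c^TEy'$ subject to

$$
AEy'=0,\qquad e^TE^{-1}y'=n,\qquad \|E^{-1}(y-y')\|\le\delta/2,
$$

and then normalize $E(2y'-y)$. In terms of $d=2E^{-1}(y'-y)$ their method takes the following form, whatever the norm.

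**SLP Algorithm with Trust Region $T$.**

> **begin**
>
> $x=e/n$
>
> **do** until convergence
>
> $\quad D=\operatorname{diag}(x)$
>
> $\quad$ Compute $d$ as a solution of
> $$\text{minimize } c^TDd\quad\text{subject to}\quad Dd\in L,\quad d\in T \tag{2.1}$$
> $\quad x=D(e+d)/e^TD(e+d)$
>
> **end do**
>
> **end**

With the 2-norm this is the algorithm of Karmarkar (1984), by Theorem 5.1 of Morshedi and Tapia. They point out that the norm is one of the design choices in an SLP method. The traditional choice is the $\infty$-norm, for which the subproblem really is a linear program. In that case $\delta\in(0,1)$ is called the *move limit*.

A *run* is any sequence $x^0,x^1,\dots$ that the algorithm can produce. If the norm is strictly convex, then (2.1) has a unique solution and there is only one run. We call $T$ *safe* if $c^Tx^k\to0$ for every run on every Karmarkar program with $n$ variables.

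We prove three theorems.

- Theorem 6.1 confines every safe symmetric trust region to a Euclidean ball of radius 17.
- Theorem 7.1 determines the safe move limits exactly for even $n\ge4$.
- Theorem 9.1 gives a lower bound for the $\infty$-norm that holds even if the move limit changes at every iteration.

Earlier work is discussed in Section 11.

## 3. An Invariance Property.

The subproblem (2.1) is meaningful at every positive point of $L$. Call $u^0,u^1,\dots$ an *unnormalized run* if each $u^{k+1}$ is a positive multiple of $\operatorname{diag}(u^k)(e+d^k)$, where $d^k$ solves (2.1) at $u^k$. The familiar projective invariance of the Karmarkar algorithm does not depend on the norm. It allows us to build examples around any starting point.

**PROPOSITION 3.1.** *Let $c\ge0$ be nonzero. Suppose that the subspace $L$ contains a vector $u^0>0$ and a nonzero vector $u^*\ge0$ with $c^Tu^*=0$. Put $U=\operatorname{diag}(u^0)$. Then the subspace $U^{-1}L$ and the cost $\hat c=Uc$ define a Karmarkar program. Its runs are the sequences $x^k=U^{-1}u^k/e^TU^{-1}u^k$, where $\{u^k\}$ is an unnormalized run for $(L,c)$ starting at $u^0$, and*

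$$
\frac{\hat c^Tx^k}{\hat c^Tx^0}=\frac{c^Tu^k}{c^Tu^0}\cdot\frac{n}{e^TU^{-1}u^k}. \tag{3.1}
$$

*Proof.* We have $e=U^{-1}u^0$ and $\hat c\ge0$, and a multiple of $U^{-1}u^*$ is feasible with value zero. At a positive multiple of $U^{-1}u$, the constraint $Dd\in U^{-1}L$ reads $\operatorname{diag}(u)d\in L$, and the objective is a positive multiple of $c^T\operatorname{diag}(u)d$. The two subproblems therefore have the same solutions. Substitution gives (3.1). ∎

## 4. Small Trust Regions.

We first record what Karmarkar's own argument gives. At a positive feasible point $x$ define

$$
\pi=\frac{D^{-1}x^*}{e^TD^{-1}x^*}.
$$

Then $\pi\ge0$ and

$$
D(n\pi-e)\in L,\qquad e^T(n\pi-e)=0,\qquad c^TD(n\pi-e)=-c^Tx. \tag{4.1}
$$

The Karmarkar potential function, divided by $n$, is

$$
G(x)=\ln c^Tx-\frac1n\sum_i\ln x_i .
$$

It is unchanged by positive scaling of $x$. On the simplex $G(x)\ge\ln(n\,c^Tx)$, with equality at $e/n$.

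**PROPOSITION 4.1.** *Let the norm be symmetric with $\|e_1\|=1$, and let $\delta\le1/2$. Then every run satisfies*

$$
c^Tx^k\le\exp\Big(-\frac kn\Big(\frac\delta2-R(T)^2\Big)\Big)\,c^Tx^0 .
$$

*Proof.* The norm lies between the $\infty$-norm and the 1-norm. Hence $\frac{\delta}{2n}(n\pi-e)$ is feasible for (2.1), and by (4.1) a solution $d$ satisfies $c^TDd\le-\frac\delta{2n}c^Tx$. Since $|d_i|\le1/2$, we have $-\ln(1+d_i)\le-d_i+d_i^2$. Each iteration therefore changes $G$ by at most $(R(T)^2-\delta/2)/n$. ∎

For the $p$-norm, every $\delta<1/2$ is thus safe when $p\le2$, and every $\delta<\frac12n^{2/p-1}$ is safe when $p>2$. The Karmarkar algorithm with $\delta=1/4$ gives $c^Tx^k\le\exp(-k/(16n))\,c^Tx^0$.

## 5. A Construction of Cycles.

Each step lowers $c^Tx$ before normalization, but the normalization can raise it again. We now arrange for the two effects to cancel over two iterations.

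Let $J$ be the permutation matrix that exchanges components $2j-1$ and $2j$ for $1\le j\le n/2$. For a nonzero $t\in\mathbb R^n$ with $Jt=-t$ put

$$
K=\sum_i(\cosh t_i-1),\qquad \theta=\frac n{n+K},\qquad d_i=\theta\exp(t_i)-1 . \tag{5.1}
$$

Then $e^Td=0$ and $n(1-\theta)=\theta K$.

**LEMMA 5.1.** *Let $n\ge6$, and let $T$ be a symmetric trust region containing the vector $d$ of (5.1). Put $\tau=\tanh(t_1/2)$. Suppose that some $h\in\mathbb R^n$ satisfies*

$$
e^Th=0,\qquad \max_{d'\in T}h^Td'=h^Td=\theta K, \tag{5.2}
$$

$$
\frac{1+\tau}2h_1+\frac{1-\tau}2h_2\ge1 . \tag{5.3}
$$

*Then some planar Karmarkar program has a run of period two.*

*Proof.* Let $u_i=\exp(-t_i/2)$, $U=\operatorname{diag}(u)$ and $s=U^{-1}(e-h)$. By (5.1),

$$
U(e+d)=\theta Ju . \tag{5.4}
$$

By (5.2), $s^Tu=n$ and $\theta s^TJu=(e-h)^T(e+d)=n-\theta K=n\theta$. Thus

$$
s^Tu=s^TJu=n . \tag{5.5}
$$

Let $f_1=e_1+e_2,\ f_2,\dots$ be the indicator vectors of the orbits of $J$. By (5.3),

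$$
s^Tf_1=2\cosh(t_1/2)\Big(1-\frac{1+\tau}2h_1-\frac{1-\tau}2h_2\Big)\le0 .
$$

The vector $u+Ju$ is a positive combination of the $f_j$, so (5.5) gives an index $j$ with $s^Tf_j>0$. Choose an orbit index $l\notin\{1,j\}$ and put

$$
u^*=(s^Tf_j)f_1-(s^Tf_1)f_j,\qquad c=f_l,\qquad L=\operatorname{span}\{u,Ju,u^*\}.
$$

Then $u^*$ is nonnegative and nonzero, and $s^Tu^*=c^Tu^*=0$. The space $L$ has dimension three. Indeed, $J$ reverses the nonzero vector $u-Ju$ and fixes the non-proportional vectors $u+Ju$ and $u^*$.

Since $c^Tu=c^TJu$, (5.5) shows that $c$ and $(c^Tu/n)s$ define the same linear function on $L$. At a feasible step $d'$, the objective of (2.1) at $u$ is therefore a positive multiple of $s^TUd'=-h^Td'$. The step $d$ is feasible by (5.4) and optimal by (5.2), and it leads to a multiple of $Ju$.

Finally, $J$ preserves $L$, $c$ and $T$. Hence $Jd$ solves (2.1) at $Ju$ and leads back to a multiple of $u$. Proposition 3.1 completes the proof. ∎

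## 6. The Role of the 2-Norm.

**THEOREM 6.1.** *Let $T$ be a symmetric trust region with $R(T)\ge17$. Then some planar Karmarkar program has a run of period two. In particular, $T$ is not safe.*

*Proof.* We shall find a vector of the form (5.1) on the boundary of $T$ that has large Euclidean length, and that loses half of its norm when its first two components are deleted.

Take $w\in T$ with $\|w\|_2\ge17$, ordered so that $|w_1|\ge\dots\ge|w_n|$. By (1.3), $|w_1|<1$, and so $n>289$. Put $a_{2j-1}=-a_{2j}=|w_{2j}|$, with $a_n=0$ if $n$ is odd. By monotonicity $\|a\|\le\delta$. Also

$$
\rho:=\|a\|_2^2\ge\sum_{i\ge2}w_i^2>288,\qquad \rho\le\|a\|_1\le n .
$$

The average of all permutations of $(|a_1|,\dots,|a_n|)$ is $(\|a\|_1/n)e$, and it has norm at most $\delta$. Hence

$$
\|e\|\le n\delta/\rho . \tag{6.1}
$$

For $a_1/3\le\lambda\le1$ let

$$
t=(\lambda,-\lambda,a_3/3,\dots,a_n/3)^T,
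$$

and define $K$, $\theta$ and $d$ by (5.1). Then

$$
16<\frac\rho{18}\le K\le\rho\,(\cosh\tfrac13-1)+2(\cosh1-1)\le0.06\,\rho . \tag{6.2}
$$

Since $1-\theta\le K/n$, it follows that $\theta\ge0.94$ and, by (6.1), that $(1-\theta)\|e\|\le0.06\,\delta$.

Define $b$ by

$$
b_i=\theta\exp(a_i/3)-1=\theta\big(\exp(a_i/3)-1\big)-(1-\theta).
$$

Because $|\exp(a_i/3)-1|\le0.4|a_i|$, we have

$$
\|b\|\le0.46\,\delta . \tag{6.3}
$$

At $\lambda=a_1/3$ we have $d=b$, so $\|d\|<\delta$. At $\lambda=1$ we have $d_1\ge0.94\exp(1)-1>1$, so $\|d\|>\delta$ by (1.3). Fix $\lambda\in(a_1/3,1)$ with $\|d\|=\delta$.

A supporting functional of the ball at $d$, suitably scaled, is a vector $g$ with

$$
g^Td=\theta K,\qquad g^Tv\le\theta K\,\|v\|/\delta\quad\text{for all } v\in\mathbb R^n . \tag{6.4}
$$

Comparing $d$ with its signed permutations in (6.4) gives

$$
g_id_i\ge0,\qquad(|g_i|-|g_j|)(|d_i|-|d_j|)\ge0\quad\text{for all } i,j. \tag{6.5}
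$$

Since $\lambda>|t_i|$ for $i\ge3$, we have $\theta\cosh\lambda>1$, that is, $d_1+d_2>0$. Also $d_2<0$. Hence $d_1>|d_2|$, and (6.5) gives $g_1\ge|g_2|$.

Let $\tilde d$ be $d$ with its first two components set to zero. By monotonicity and (6.3), $\|\tilde d\|\le\|b\|\le\delta/2$. Thus (6.4) gives

$$
\frac{\theta K}2\le g^T(d-\tilde d)\le g_1(d_1-d_2)=2\theta g_1\sinh\lambda .
$$

With $\tau=\tanh(\lambda/2)=\sinh\lambda/(1+\cosh\lambda)$ and (6.2), we obtain

$$
\frac{1+\tau}2g_1+\frac{1-\tau}2g_2\ \ge\ \tau g_1\ \ge\ \frac K{4(1+\cosh\lambda)}\ >\ \frac32 . \tag{6.6}
$$

It remains to bound the mean of $g$. By (6.5) and Chebyshev's sum inequality, $\|g\|_1\|d\|_1\le n\,g^Td=n\theta K$. Since $|t_i|\le1$,

$$
\|d\|_1\ge\sum_j|d_{2j-1}-d_{2j}|=\theta\sum_i|\sinh t_i|\ge2\theta K .
$$

Hence $|e^Tg|/n\le1/2$. The vector $h=g-(e^Tg/n)e$ now satisfies (5.2) by (6.4), and (5.3) by (6.6). Lemma 5.1 applies. ∎

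**COROLLARY 6.2.** *Let $1\le p\le\infty$. Some radius $\delta\in(0,1)$ is safe for the $p$-norm in every dimension if and only if $p\le2$.*

*Proof.* For $p\le2$ use Proposition 4.1. For $p>2$, a vector with $2\lfloor n/2\rfloor$ nonzero components of equal size and alternating sign shows that $R(T)\ge\delta(n-1)^{1/2-1/p}$. This exceeds 17 for large $n$. ∎

**COROLLARY 6.3.** *For each $n>3600$ there is a Karmarkar program on which every run, with every safe symmetric trust region, satisfies*

$$
c^Tx^k\ge\big(1-60/\sqrt n\,\big)^k\,c^Tx^0 .
$$

*Proof.* Let $N=\lfloor n/2\rfloor$, let $L$ be given by $x_1=\dots=x_N$ and $x_{N+1}=\dots=x_n$, and let $c=e_1$. A feasible step is constant on each of the two blocks. By Theorem 6.1, $\alpha:=\|d\|_\infty\le17/\sqrt N\le30/\sqrt n$. An iteration multiplies $x_1$ by at least $(1-\alpha)/(1+\alpha)\ge1-2\alpha$. ∎

## 7. The Critical Move Limit.

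In Sections 7–9 the norm is the $\infty$-norm. Theorem 6.1 excludes move limits above about $17/\sqrt n$. The true threshold is much smaller.

For $0<\delta<1$ put

$$
\theta=\sqrt{1-\delta^2},\qquad\tau=\frac{1-\theta}\delta,\qquad\sigma=\frac2n .
$$

Then $\delta=2\tau/(1+\tau^2)$. For $n\ge4$, the condition $\tau<\sigma$ is therefore equivalent to $\delta<4n/(n^2+4)$.

**THEOREM 7.1.** *Let $n\ge4$, and let $\delta\in(0,1)$ be the move limit.*

*(i) If $\delta<4n/(n^2+4)$, then every run on every Karmarkar program satisfies*

$$
c^Tx^k\le2\exp\big(-k\delta(\sigma-\tau)\big)\,c^Tx^0 .
$$

*(ii) If $n$ is even and $\delta\ge4n/(n^2+4)$, then some planar Karmarkar program has a run of period two. If the inequality is strict, this is its only run.*

*Proof.* (i) Consider one iteration. Define $\mu$ by $c^TDd=-\mu\delta\,c^Tx$, and let $q$ be the sum of the $\pi_i$ over the indices with $d_i=\delta$. The Kuhn–Tucker conditions for (2.1) give

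$$
Dc+g=DA^T\lambda+\nu e,
$$

where $g_i>0$ only if $d_i=\delta$, and $g_i<0$ only if $d_i=-\delta$.

Multiplying by $d$ gives $\|g\|_1=\mu\,c^Tx$. Multiplying by $n\pi-e$ and using (4.1) gives

$$
c^Tx=g^T(n\pi-e)\le\|g\|_1\max\{nq-1,\,1\}.
$$

Consequently $\mu>0$, and

$$
\mu\ge1\qquad\text{or}\qquad 2q\ge\sigma(1+1/\mu). \tag{7.1}
$$

A step that gains little must therefore increase components carrying much of the weight $\pi$. To use this fact we introduce a second scale-invariant function and combine it with $G$:

$$
H(x)=\ln c^Tx+\ln\sum_i\frac{x_i^*}{x_i},\qquad\Phi=(1-\sigma)G+\sigma H .
$$

On $[-\delta,\delta]$ the function $\ln(1+s)$ lies above its chord. Since $e^Td=0$, this gives $\frac1n\sum\ln(1+d_i)\ge\ln\theta$. Moreover

$$
\sum_i\frac{\pi_i}{1+d_i}\le\frac q{1+\delta}+\frac{1-q}{1-\delta}=\frac{1+\delta-2\delta q}{\theta^2}.
$$

Using $\ln s\le s-1$ and $1-\theta=\delta\tau$, we find that the changes in one iteration satisfy

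$$
\Delta G\le\ln\frac{1-\mu\delta}\theta\le\frac\delta\theta(\tau-\mu),
$$

$$
\Delta H\le\ln\frac{1-\mu\delta}\theta+\ln\frac{1+\delta-2\delta q}\theta\le\frac\delta\theta\big((\tau-\mu)+(1+\tau-2q)\big).
$$

If $\mu<1$, then (7.1) yields

$$
\frac\theta\delta\,\Delta\Phi\le\tau-\mu+\sigma\Big(1+\tau-\sigma-\frac\sigma\mu\Big)=-(1+\sigma)(\sigma-\tau)-\frac{(\mu-\sigma)^2}\mu .
$$

If $\mu\ge1$, then $\Delta H\le0$, because $(1-\mu\delta)(1+\delta)\le\theta^2$. In this case, since $\sigma\le1/2$,

$$
\frac\theta\delta\,\Delta\Phi\le-(1-\sigma)(1-\tau)\le-(\sigma-\tau).
$$

In both cases $\Delta\Phi\le-\delta(\sigma-\tau)$.

At the center, $\Phi(x^0)=\ln(n\,c^Tx^0)$. On the simplex $\sum x_i^*/x_i\ge1$, so $\Phi(x)\ge\ln(n^{1-\sigma}c^Tx)$. Since $n^\sigma\le2$ for $n\ge4$, part (i) follows.

(ii) Now $\tau\ge\sigma$. Let $v=(1,-1,\dots,1,-1)^T$, and put

$$
u^*=e_1+e_2,\qquad L=\operatorname{span}\{e,v,u^*\},\qquad c=e_3+e_4,\qquad u=e-\tau v .
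$$

At $u$ we have $\pi=\frac{1+\tau}2e_1+\frac{1-\tau}2e_2$. The vectors $d$ with $Dd\in L$ and $e^Td=0$ are those of the form

$$
d=\alpha v+\beta(n\pi-e).
$$

For such a vector, $d_1=\alpha-\beta+\beta(1+\tau)/\sigma$, $d_3=\alpha-\beta$ and $d_4=-\alpha-\beta$. Hence every feasible step satisfies

$$
-\tfrac12c^TDd=\tau\alpha+\beta=\sigma d_1+(\tau-\sigma)d_3\le\tau\delta .
$$

Equality holds for $d=\delta v$. If $\tau>\sigma$, equality forces $d_1=d_3=\delta$, and so $d=\delta v$.

This step leads to

$$
D(e+\delta v)=(1-\delta\tau)e+(\delta-\tau)v=\theta(e+\tau v)=\theta Ju .
$$

Since $J$ preserves $L$, $c$ and $T$, the same argument at $Ju$ leads back to a multiple of $u$. Apply Proposition 3.1. ∎

*Remark.* The choice $\delta=2n/(n^2+1)$ has $\tau=1/n$ and gives

$$
c^Tx^k\le2\exp\big(-2k/(n^2+1)\big)\,c^Tx^0. \tag{7.2}
$$

The next two sections show that the power of $n$ in (7.2) cannot be lowered.

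## 8. Caps of a Polygon.

In the example of Section 9, a step either starts very near the boundary or follows a chord that the iterate nearly bisects. We show here that a step of the second kind can only slightly enlarge the smallest cap containing the iterate.

Let

$$
\phi(s)=\max_{i\in\mathbb Z}\,(2is-i^2),\qquad P=\{(\xi,\eta):\eta\ge\phi(\xi)\}.
$$

The function $\phi$ is even and satisfies $s^2-\frac14\le\phi(s)\le s^2$. Its one-sided derivatives at $s$ are within 1 of $2s$.

For an interior point $z=(\xi,\eta)$ of $P$ write $\omega=\eta-\xi^2$. The line through $z$ with slope $\gamma$ cuts from $P$ a cap of area

$$
C(z,\gamma)=\int_{\mathbb R}\big[\eta+\gamma(s-\xi)-\phi(s)\big]_+\,ds .
$$

Put $\Gamma=\omega+(\gamma/2-\xi)^2$, so that $\eta+\gamma(s-\xi)-s^2=\Gamma-(s-\gamma/2)^2$. The chord that the line cuts from $P$ then has horizontal length at most $2\sqrt{\Gamma+1/4}$, and

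$$
\tfrac43[\Gamma]_+^{3/2}\le C(z,\gamma)\le\tfrac43\big(\Gamma+\tfrac14\big)^{3/2}. \tag{8.1}
$$

Let $V(z)=\min_\gamma C(z,\gamma)$. From (8.1),

$$
\omega\le9\ \Longrightarrow\ V(z)\le38,\qquad\qquad V(z)\le42\ \Longrightarrow\ \omega\le10 . \tag{8.2}
$$

**LEMMA 8.1.** *Suppose that $V(z)\le42$. Suppose also that a chord of $P$ through $z$ projects onto $[\xi-l_-,\xi+l_+]$, where $0<l_+\le44$ and $l_+-l_-\le\epsilon l_+$ for some $0\le\epsilon\le1/5000$. Then every interior point $z'=(\xi',\eta')$ of this chord with $\xi'\ge\xi$ satisfies*

$$
V(z')\le V(z)+700\,\epsilon\,(\xi'-\xi).
$$

*Proof.* Let $\gamma$ be the slope of the chord, and let $\gamma_0$ minimize $C(z,\cdot)$. The derivative of $C(z,\cdot)$ is the integral of $s-\xi$ over the projection of the corresponding chord. Hence the chord of slope $\gamma_0$ projects onto a symmetric interval $[\xi-l,\xi+l]$. By (8.1) this chord has $\Gamma\le10$, so $l<4$.

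If $\gamma\le\gamma_0$, then $z'$ lies on or below the line of slope $\gamma_0$ through $z$. Thus $V(z')\le C(z',\gamma_0)\le V(z)$.

If $\gamma>\gamma_0$, then $l_-\le l\le l_+$. The convex function $\psi(s)=\phi(\xi+s)-\eta-\gamma_0s$ vanishes at $\pm l$, so its right derivative at $-l$ is not positive. Its slopes on $[l,l_+]$ are therefore at most $2(l_++l)+2\le98$. Hence

$$
(\gamma-\gamma_0)\,l_+=\psi(l_+)\le98(l_+-l)\le98\,\epsilon\,l_+ .
$$

It follows that $z'$ lies above the line of slope $\gamma_0$ through $z$ by at most $98\epsilon(\xi'-\xi)<1$. While that line is raised to pass through $z'$, its chord has horizontal length at most $2\sqrt{11.25}<7$. So $C(z',\gamma_0)\le V(z)+700\epsilon(\xi'-\xi)$. ∎

## 9. A Lower Bound for Arbitrary Move Limits.

We now allow iteration $j$ to use its own move limit $\delta_j\in(0,1)$, chosen in any way.

**THEOREM 9.1.** *For each $n\ge6\cdot10^6$ there is a planar Karmarkar program with the following property. For every sequence of move limits and every resulting run,*

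$$
c^Tx^k\le\frac{c^Tx^0}n\qquad\text{implies}\qquad\sum_{j<k}\delta_j>10^{-7}n .
$$

*In particular, such a reduction takes $\Omega(n)$ iterations.*

*Proof.* Let $m=\lfloor n/60000\rfloor\ge100$. Let $L$ be the image of the linear map that sends $(\xi,\eta,\zeta)$ to the vector with

- $4m+1$ *side* components $\eta-2i\xi+i^2\zeta$, for $-2m\le i\le2m$;
- one *cost* component $m\zeta-\xi$;
- $n-4m-2$ *bulk* components, all equal to $\zeta$.

The objective is the cost component. Let $u^0$ and $u^*$ be the images of $(0,1,1)$ and $(0,1,0)$. Proposition 3.1 applies, so we study unnormalized runs scaled to have $\zeta=1$.

An iterate is then a point $z=(\xi,\eta)$ with side components $\ell_i(z)=\omega+(\xi-i)^2$. On the strip $|\xi|\le2m$, the inequalities $\ell_i\ge0$ describe $P$.

Consider an iteration from $z$ to $z'$ with move limit $\delta$. We claim that if $|\xi|\le m/2$ and $V(z)\le42$, then

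$$
|\xi'-\xi|\le44\,\delta,\qquad V(z')\le\max\{38,V(z)\}+4\cdot10^7\,\delta/n . \tag{9.1}
$$

*Step 1: the size of the step.* Let $d_b$ be the common bulk component of the solution $d$, and let $d_c$ be its cost component. The subproblem minimizes $d_c$. Write $Dd$ as the image of $d_b(\xi,\eta,1)+(w,0)$, where $w=(\alpha,\ \beta+2\xi\alpha)$. Then

$$
r_i:=d_i-d_b=\frac{\beta+2(\xi-i)\alpha}{\ell_i(z)},\qquad d_c=d_b-\frac\alpha{m-\xi},\qquad z'=z+\frac w{1+d_b}, \tag{9.2}
$$

where $i$ ranges over the sides. From $e^Td=0$ we get $(n-4m-2)|d_b|\le(4m+2)\delta$, so $|d_b|\le\delta/2$.

For $i=\lfloor\xi\rfloor$ and $i=\lfloor\xi\rfloor+1$ we have $|\ell_ir_i|\le2\delta(\omega+1)$. These two numbers $\ell_ir_i$ differ by $2\alpha$, and $\beta$ is a convex combination of them. With (8.2) this gives

$$
|\alpha|,\ |\beta|\le2\delta(\omega+1)\le22\,\delta . \tag{9.3}
$$

The first inequality in (9.1) follows. Moreover

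$$
\omega'=\omega+\frac\beta{1+d_b}-(\xi'-\xi)^2\le\omega+4(\omega+1).
$$

If $\omega\le1$, then $\omega'\le9$, and so $V(z')\le38$. We may therefore assume that $1\le\omega\le10$.

*Step 2: the bulk components hardly move.* Put $S=\sum1/\ell_i$ and $Q=\sum(\xi-i)/\ell_i$, summing over the sides.

The sum $S$ is at most the integral of $1/(1+s^2)$ plus its maximum, so $S\le5$. The sum $Q$ differs from the integral of $s/(\omega+s^2)$ over $[\xi-2m-\frac12,\ \xi+2m+\frac12]$ by at most the total variation of that function, which is at most 2. Because $|\xi|\le m/2$, the integral has absolute value at most $\ln(5/3)$. Hence $|Q|\le3$.

By (9.2), the equation $e^Td=0$ reads

$$
nd_b+\beta S+2\alpha Q-\frac{\alpha}{m-\xi}=0 .
$$

With (9.3) we obtain

$$
|d_b|\le264\,\delta/n,\qquad|d_c|\le45\,\delta/m . \tag{9.4}
$$

*Step 3: both bounds are attained.* Suppose that no component of $d$ equals $\delta$. By convexity, $d$ remains optimal when the upper bounds are removed from (2.1). By (4.1), the vector $\delta(n\pi-e)$ is feasible for the relaxed problem and has cost component $-\delta$. This contradicts (9.4).

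Suppose that no component of $d$ equals $-\delta$. Then $d$ remains optimal when the lower bounds are removed. Let $\tilde u>0$ be the image of $(\xi-100,\ \omega+(\xi-100)^2,\ 1)$, and put $v=D^{-1}\tilde u$. Then

$$
v_c=1+\frac{100}{m-\xi}\ge1+\frac{66}m,
$$

$$
e^Tv=n+10^4S-200\,Q+\frac{100}{m-\xi}\le n+60000\le n\Big(1+\frac1m\Big).
$$

The vector $\delta(e-nv/e^Tv)$ is feasible for the relaxed problem. Its cost component is at most $-65\delta/(m+1)$, which again contradicts (9.4).

By (9.4), the values $\pm\delta$ can be taken only by side components. Thus

$$
\max_ir_i=\delta-d_b>0,\qquad\min_ir_i=-\delta-d_b<0 . \tag{9.5}
$$

*Step 4: the chord.* The $r_i$ take both signs, so $\alpha\ne0$. We have $\ell_i(z+sw)=\ell_i(z)(1+sr_i)$. By (9.5), the side constraints cut from the line $z+sw$ a segment whose horizontal lengths ahead of and behind $z$ are

$$
l_+=\frac{|\alpha|}{\delta+d_b}\le44,\qquad l_-=\frac{|\alpha|}{\delta-d_b}\le44 .
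$$

This segment lies in the strip $|\xi|\le2m$, so it is a chord of $P$. The point $z'$ lies on its forward part. By (9.4),

$$
\frac{l_+-l_-}{l_+}=\frac{-2d_b}{\delta-d_b}\le\frac{1056}n\le\frac1{5000}.
$$

Apply Lemma 8.1 with $\epsilon=1056/n$, after the reflection $\xi\mapsto-\xi$ if $\alpha<0$. It gives

$$
V(z')-V(z)\le700\cdot1056\cdot44\,\delta/n\le4\cdot10^7\,\delta/n .
$$

This proves (9.1).

*Step 5: conclusion.* The starting point has $\xi=0$ and $\omega=1$, so $V\le38$ there. Suppose that $\sum_{j<k}\delta_j\le10^{-7}n$. By induction on (9.1), the iterates up to the $k$-th satisfy $V\le42$ and $|\xi|\le44\cdot10^{-7}n\le m/2$.

At the $k$-th iterate, then, $c^Tu^k/c^Tu^0=(m-\xi)/m\ge1/2$. The cost and bulk components are at most twice their initial values. For the side components,

$$
\frac{\omega+(\xi-i)^2}{1+i^2}\le2+\frac{8+m^2/2}{1+i^2}.
$$

Hence $e^TU^{-1}u^k\le2n+40+\frac52m^2<n^2/2$. By (3.1), the objective of the Karmarkar program is still more than $1/n$ times its initial value. ∎

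**COROLLARY 9.2.** *Let $n\ge6\cdot10^6$ be even. With every safe fixed move limit, the program of Theorem 9.1 requires more than $10^{-7}n^2/4$ iterations to reduce the objective by the factor $n$. With the move limit $2n/(n^2+1)$, at most $\lceil\frac12(n^2+1)\ln(2n)\rceil$ iterations achieve this reduction on every Karmarkar program.*

*Proof.* By Theorem 7.1(ii), a safe move limit is less than $4/n$. The first statement now follows from Theorem 9.1, and the second from (7.2). ∎

*Remark.* By Proposition 4.1, the 2-norm with $\delta=1/4$ achieves the same reduction in $\lceil16n\ln n\rceil$ iterations.

## 10. General Comments on the Choice of Norm.

The algebra that identifies the Karmarkar algorithm with an SLP method works for every norm, but the convergence theory does not carry over. A larger trust region might have been expected to trade a harder subproblem for fewer iterations. Theorem 6.1 limits this trade: every safe symmetric trust region lies within 68 times the Karmarkar ball of radius $1/4$. With safe fixed move limits and even $n$, each iteration solves a linear program, and yet the worst-case iteration count in Corollary 9.2 exceeds Karmarkar's by a factor $\Omega(n/\ln n)$.

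All our statements assume exact arithmetic and exact solution of (2.1). The cycling programs have real data that depend on $T$, and we do not claim that the cycles attract nearby points. For a norm that is not strictly convex, the cycle of Theorem 6.1 may depend on how ties in (2.1) are resolved. No such choice is involved in Theorem 7.1(ii) above the threshold, and Theorem 9.1 holds for all choices.

The constants in Theorems 6.1 and 9.1 have not been optimized. Three questions remain open.

1. For $2<p<\infty$, our results show only that radii below $\frac12n^{2/p-1}$ are safe and that radii of at least $17(n-1)^{1/p-1/2}$ are not.
2. For odd $n$ we have not determined the exact critical move limit.
3. A factor $\ln n$ separates the two bounds in Corollary 9.2.

## 11. A Historical Overview.

SLP with move limits goes back to Griffith and Stewart (1961). It has long been known that fixed move limits can cause oscillation on nonlinear programs, and convergent versions such as that of Zhang, Kim and Lasdon (1985) adjust them. The SLP reading of the Karmarkar algorithm is due to Morshedi and Tapia (1987), and it prompted our question. Ding and Wright (2023) revisit squared variables and relate successive quadratic programming on such formulations to primal-dual interior-point methods.

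The function $G$, the invariance in Section 3 and the argument of Section 4 are Karmarkar's (1984). For the Euclidean algorithm, Anstreicher (1989) and McDiarmid (1990) determined the worst-case decrease of the potential in one step. Norms other than the 2-norm have also been used successfully with a Karmarkar-type potential. The flow algorithm of Chen et al. (2022) measures its steps in a weighted 1-norm, which is consistent with Corollary 6.2.

The closest earlier lower bound is that of Powell (1993). He showed that the Euclidean algorithm, with a line search on the potential, can need a number of iterations proportional to $n$ on a problem with two variables and $n$ constraints. The idea of holding the iterates near the boundary of a many-sided polygon, which we use in Section 9, is his. Our mechanism is specific to the $\infty$-norm and covers every sequence of move limits. The smallest-cap function $V$ is classical; see Macbeath (1952) and Bárány and Larman (1988). The fact that a smallest cap has its chord bisected goes back to Dupin.

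Failure caused by long steps is known for affine scaling with the 2-norm, where Mascarenhas (1997) found an example for the step fraction 0.999. Allamigeon, Gaubert and Vandame (2022) prove lower bounds for methods that follow a central path, and Dadush, Ma, Natura and Végh study trust-region steps within such methods. The algorithm considered here need not stay near a central path. We know of no earlier cycling example, threshold or iteration lower bound for the Karmarkar algorithm with a non-Euclidean trust region.

## References.

Allamigeon, X., Gaubert, S. and Vandame, N. (2022). No self-concordant barrier interior point method is strongly polynomial. arXiv:2201.02186.

Anstreicher, K.M. (1989). The worst-case step in Karmarkar's algorithm. *Mathematics of Operations Research* 14, 294–302.

Bárány, I. and Larman, D.G. (1988). Convex bodies, economic cap coverings, random polytopes. *Mathematika* 35, 274–291.

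Chen, L., Kyng, R., Liu, Y.P., Peng, R., Probst Gutenberg, M. and Sachdeva, S. (2022). Maximum flow and minimum-cost flow in almost-linear time. *Proceedings of the 63rd IEEE Symposium on Foundations of Computer Science*.

Dadush, D., Ma, H., Natura, B. and Végh, L.A. Trust region interior point methods: optimal $\ell_2$- and faster wide-neighborhood path following. Preprint.

Ding, L. and Wright, S.J. (2023). On squared-variable formulations. arXiv:2310.01784.

Griffith, R.E. and Stewart, R.A. (1961). A nonlinear programming technique for the optimization of continuous processing systems. *Management Science* 7, 379–392.

Karmarkar, N. (1984). A new polynomial-time algorithm for linear programming. *Combinatorica* 4, 373–395.

Macbeath, A.M. (1952). A theorem on non-homogeneous lattices. *Annals of Mathematics* 56, 269–293.

Mascarenhas, W.F. (1997). The affine scaling algorithm fails for stepsize 0.999. *SIAM Journal on Optimization* 7, 34–46.

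McDiarmid, C. (1990). On the improvement per iteration in Karmarkar's algorithm for linear programming. *Mathematical Programming* 46, 299–320.

Morshedi, A.M. and Tapia, R.A. (1987). Karmarkar as a classical method. Technical report, Mathematical Sciences Department, Rice University.

Powell, M.J.D. (1993). On the number of iterations of Karmarkar's algorithm for linear programming. *Mathematical Programming* 62, 153–197.

Zhang, J., Kim, N.-H. and Lasdon, L. (1985). An improved successive linear programming algorithm. *Management Science* 31, 1312–1331.
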